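# Exact Disclosure Threshold for Differentially Private Nash Equilibrium Computation with Correlated Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cost functions are correlated, a differentially private (DP) Nash equilibrium (NE) algorithm can have an observation whose pointwise maximal leakage (PML) is almost maximal. That observation may be very unlikely. We ask how many correlated players make disclosure typical, and whether iterating lowers this number at a fixed budget $\epsilon$. For a cost function with $K$ equally likely values, we prove a sharp threshold at $\log K/C(\epsilon)$ players, where
$$\frac1{C(\epsilon)}=\frac1{e^{\epsilon}-1-\epsilon}+\frac1{e^{-\epsilon}-1+\epsilon}.$$
The converse holds for every correlation, noise distribution and number of iterations, and Laplace noise attains the threshold. As $\epsilon\to0$, the constant for $T$ iterations is asymptotic to $\frac{T}{4(T+1)}\epsilon^2$, and we determine the largest typical PML on both sides of the threshold. Iteration therefore doubles the rate of disclosure at high privacy. It brings no such increase for independent players.

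## I. Introduction

Distributed computation of Nash equilibria (NE) in aggregative games requires the players to exchange messages repeatedly, because none of them sees the aggregate [2]. These messages depend on private cost functions. A standard protection is to add enough noise to make the whole observation sequence $\epsilon$-differentially private (DP) [3].

DP does not prevent inference from correlated data [4]. Pointwise maximal leakage (PML) [5] measures this effect, as shown for one-step mechanisms in [6]. Cheng, Chen, Oechtering and Skoglund [1] brought the analysis to iterative NE algorithms. For a binary correlated prior, they found an observation whose PML about one player tends to its ceiling as the number $N$ of players grows. They left general priors and general noise open.

The worst observation, however, cannot distinguish an iterative algorithm from a one-step mechanism. Suppose that all players share one of $K$ equally likely cost functions. Group privacy bounds the PML by $\min\{\log K,N\epsilon\}$. One round of randomized response already comes within $\log 2$ of this bound, in the rare event that all reports agree. We therefore ask:

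*How many correlated players does it take for an $\epsilon$-DP algorithm to disclose a cost function on typical observations, and how does the answer depend on the number of iterations?*

The closest results concern local DP. Information bounds of order $N\epsilon^2$ for interactive protocols with independent inputs appear in [7], [8]. Bun, Nelson and Stemmer [9] obtained a max-information bound with leading term $N\epsilon^2/2$ without independence. When each player speaks once, the sharp constant is about $\epsilon^2/8$ per player, by the theory of staircase and bounded-range mechanisms [10], [11]. Interaction is useless for one-bit inputs [12] and leaves certain minimax rates unchanged [13], yet it saves many users on specially designed problems [14], [15]. We know of no earlier determination of the constant for interactive protocols with correlated inputs. Our contributions are as follows.

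- We bound the PML of typical observations for every prior and every $\epsilon$-DP algorithm (Theorem 1). In particular, the observations carry at most $NC(\epsilon)$ nats, where $C(\epsilon)\sim\epsilon^2/4$ as $\epsilon\to0$.
- We show that $C(\epsilon)$ is the exact disclosure threshold for every $\epsilon>0$ (Theorem 2). It is also the best accuracy exponent of DP NE computation in a simple aggregative game (Corollary 2).
- At high privacy, we find the largest typical PML for every number $T$ of iterations (Theorem 3). The threshold constant is $2T/(T+1)$ times its one-step value.

Section II gives the model. Section III proves the guarantee, and Section IV shows that it is sharp. Section V evaluates the constants, and Section VI concludes. All proofs are in the Appendix.

*Notations:* Logarithms are natural, $[N]=\{1,\dots,N\}$, and $y_+=\max\{y,0\}$. We write $I$ for mutual information, $D$ for relative entropy, and $D_\alpha$ for Rényi divergence. Let $\psi(y)=y-1-\log y$ and
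$$a=\frac{\psi(e^{-\epsilon})}{\psi(e^{\epsilon})+\psi(e^{-\epsilon})},\qquad b=1-a,\qquad C(\epsilon)=a\psi(e^\epsilon)=b\psi(e^{-\epsilon}).\tag{1}$$
Finally, $c_T=\frac{T}{4(T+1)}$ and $c_\infty=\frac14$. The case $T=\infty$ means that any finite number of iterations is allowed.

## II. Problem Formulation and Privacy Definitions

### A. Game Model and NE Computation

Player $i\in[N]$ chooses $x_i$ to minimize $f_i(x_i,\delta(x))$, where $\delta(x)$ is the average strategy. The cost function $f_i$ is private and belongs to a finite set $E_i$ of any size. The profile $F=(F_1,\dots,F_N)$ has an arbitrary prior.

**Definition 1 (Algorithm).** In each of $T$ iterations, the players broadcast one message each, in turn. If player $i$ sends the $t$th message $O_t$, it has a conditional density $m_t(\cdot\mid f_i,O_1,\dots,O_{t-1})$. The adversary sees $O=(O_1,\dots,O_{NT})$. Each player outputs a strategy computed from $f_i$ and $O$.

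This includes the algorithms of [1], which broadcast a state determined by $f_i$ and earlier messages, plus independent noise. Let $P_f$ be the law of $O$ given $F=f$. The density of the first $t$ messages is
$$\prod_{i=1}^N L_i^t(f_i),\tag{2}$$
where $L_i^t$ collects the factors contributed by player $i$, and $L_i^0=1$.

### B. Pointwise Maximal Leakage

Let $W$ be a function of $F$ that takes $K$ values with positive probability. The choices $W=F_i$ and $W=F$ are the individual and entire views of [1]. By [5], the PML is
$$\ell(W\to o)=\log\max_w\frac{\mathbb P(W=w\mid O=o)}{\mathbb P(W=w)}.$$
We study the distribution of $\ell(W\to O)$, as in the tail guarantees of [5], [16].

**Definition 2 (Disclosure).** A sequence of algorithms, indexed by $N$, *discloses* $W$ if some function of $O$ equals $W$ with probability tending to one.

For uniform $W$, the best guess succeeds with probability $\mathbb E e^{\ell(W\to O)}/K$. Disclosure then means that $\ell(W\to O)-\log K\to0$ in probability. The *common prior* is the one under which $F_1=\dots=F_N=W$ and $W$ is uniform.

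### C. Differential Privacy

**Definition 3 ($\epsilon$-DP).** An algorithm is $\epsilon$-DP if $P_f\le e^\epsilon P_{f'}$ whenever $f,f'\in\prod_iE_i$ differ in one entry.

The following benchmark is a consequence of the bounded-range inequality of [11]. Appendix A includes a proof.

**Proposition 1.** Let $C_1(\epsilon)=\psi\big(\epsilon/(1-e^{-\epsilon})\big)$. An $\epsilon$-DP algorithm satisfies $I(F;O)\le NC_1(\epsilon)$ in each of these cases:

1. $T=1$.
2. The $F_i$ are independent.
3. Each message of iteration $k$ is $\epsilon_k$-DP given the past, with $\sum_k\epsilon_k\le\epsilon$.

Moreover, $C_1(\epsilon)<C(\epsilon)$ for all $\epsilon>0$.

The third case covers analyses that add up per-iteration sensitivities, such as [3].

## III. Privacy Guarantee on Typical Observations

We compare all the laws $P_f$ with one reference law. Fix $f$, and let $\mathbb E_t$ denote expectation under $P_f$ given the messages before $O_t$. A prime marks the value of a process just after $O_t$, and an unprimed symbol its value just before.

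**Definition 4 (Certificate).** A *certificate of size $B$* is a law $Q$ for $O$, with conditional densities $q_t$ that do not depend on $f$, such that the following hold for every $f$.

1. If $i$ sends $O_t$, the ratio $Y_t=q_t(O_t)/m_t(O_t\mid f_i)$ lies in $[e^{-\epsilon},e^\epsilon]$, and $\mathbb E_tY_t=1$.
2. Each player $i$ has an adapted process $\Psi_i\in[0,B]$, which may depend on $f$. It starts at $0$, changes only when $i$ speaks, and then satisfies
$$\mathbb E_t\psi(Y_t)\le\mathbb E_t\Psi_i'-\Psi_i.\tag{3}$$

For $\alpha=1+\theta>1$, put $\eta=\theta e^{\alpha\epsilon}\sqrt B$ and
$$\Delta_\alpha=-\frac1\theta\log\Big(1-\frac{1+\eta}{1-2\eta}\,\alpha\theta e^{\theta\epsilon}B\Big).$$
Set $\Delta_\alpha=\infty$ unless $\eta<1/2$ and the argument of the logarithm is positive. We use two limits:
$$\Delta_\alpha\to B\ \text{ as }\alpha\downarrow1,\qquad \frac{\Delta_\alpha}{\alpha B}\to1\ \text{ as }\epsilon,B\to0\text{ with }\alpha\text{ fixed}.\tag{4}$$

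The next lemma, proved in Appendix B, turns a certificate into divergence bounds.

**Lemma 1.** A certificate of size $B$ satisfies $D(P_f\|Q)\le NB$ and $D_\alpha(P_f\|Q)\le N\Delta_\alpha$ for every $f$.

We build certificates from each player's largest and smallest likelihoods. Normalizing the largest one is the sequential normalized maximum likelihood predictor of universal coding [17], [18]. The sharp constants come from combining it with the smallest. The proofs are in Appendices C and D.

**Lemma 2.** Every $\epsilon$-DP algorithm has a certificate of size $C(\epsilon)$.

**Lemma 3.** Every $\epsilon$-DP algorithm with $T$ iterations has a certificate of size $B_T(\epsilon)=c_Te^{2\epsilon}(e^\epsilon-1)^2$.

These lemmas give our guarantee, proved in Appendix E.

**Theorem 1.** Consider any prior and any $\epsilon$-DP algorithm with $T$ iterations. Let $B$ be either $C(\epsilon)$ or $B_T(\epsilon)$. Then $I(F;O)\le NB$. Moreover, for all $\alpha>1$ and $\gamma>0$,
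$$\mathbb P\Big[\ell(W\to O)>\frac{\log K+(\alpha-1)N\Delta_\alpha}{\alpha}+\gamma\Big]\le2e^{-\gamma}.\tag{5}$$

The prior enters (5) only through $K$, so a designer can use the bound without knowing the correlations.

## IV. Comparison between One-Step and Iterative Algorithms

We now construct algorithms that meet these bounds. Cost functions receive distinct labels $w=(w_1,\dots,w_T)\in\prod_k[K_k]$, and the players jointly transmit one block per iteration. A player whose label has been ruled out sends pure noise. This last device comes from the tree protocols of [14], [15]. What we add is a choice of noise that keeps all likelihoods in a slowly growing window.

**Algorithm 1.** Let $s=\epsilon/(T+1)$. Fix a public codebook $v_i^k(j)\in[0,1)$ for $j\in[K_k]$, and set $S_i^0=0$. Arithmetic on messages is modulo $1$. For $k=1,\dots,T$:

1. For player $i$, set $(\xi^+,\xi^-)=(s,-ks)$ if $S_i^{k-1}\ge0$, and $(\xi^+,\xi^-)=(ks,-s)$ otherwise. Let $g_i^k$ be the probability density on $[0,1)$ equal to $e^{\xi^+}$ on an initial interval and to $e^{\xi^-}$ on the rest.
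2. Player $i$ is *active* if its label $w$ begins with $\hat w_1,\dots,\hat w_{k-1}$. An active player broadcasts $o_i^k=v_i^k(w_k)+\zeta_i^k$ with $\zeta_i^k\sim g_i^k$. Any other player, including one whose cost function has no label, broadcasts a uniform number.
3. Everyone computes the scores $\sigma_k(j)=\sum_i\log g_i^k\big(o_i^k-v_i^k(j)\big)$, their first maximizer $\hat w_k$, and
$$S_i^k=S_i^{k-1}+\log g_i^k\big(o_i^k-v_i^k(\hat w_k)\big).$$

In the *guided run*, all players hold the same label $w$ and each $\hat w_k$ is replaced by $w_k$. The next lemma is proved in Appendix F.

**Lemma 4.** Algorithm 1 is $\epsilon$-DP for every codebook. In the guided run, the processes $S_i$ are i.i.d., and
$$\mathbb ES_i^T=R_T(\epsilon):=\frac{\sum_{j=1}^Tjs\,(\cosh js-1)}{\sum_{j=1}^T\sinh js}.$$
Furthermore, $R_T(\epsilon)\ge c_T\epsilon^3/\sinh\epsilon$, and $R_T(\epsilon)\to C(\epsilon)$ as $T\to\infty$.

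### A. At a Fixed Privacy Budget

The following theorem identifies the threshold. Its proof is in Appendix G.

**Theorem 2.** Fix $\epsilon>0$ and $R>0$.

1. If $R>C(\epsilon)$, there is $c=c(\epsilon,R)>0$ with the following property. For every prior, every $\epsilon$-DP algorithm and every $W$ with $K\ge e^{NR}$,
$$\mathbb P\big[\ell(W\to O)>\log K-cN\big]\le2e^{-cN}.$$
2. If $R<R_T(\epsilon)$ and $K\le e^{NR}$, then Algorithm 1 with suitable codebooks discloses $F_1$ under the common prior.
3. If $R<C(\epsilon)$ and $K\le e^{NR}$, then $F_1$ is also disclosed under the common prior by $\epsilon$-DP algorithms that add $\mathrm{Lap}(0,1)$ noise to a state determined by $f_i$ and earlier messages. The number of iterations depends only on $\epsilon$ and $R$.

Let $I_T(\epsilon)=\limsup_N\frac1N\sup I(F;O)$, where the supremum runs over all sets $E_i$, priors, and $\epsilon$-DP algorithms with $T$ iterations. The next two corollaries are proved in Appendix H.

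**Corollary 1.** We have $I_1(\epsilon)=C_1(\epsilon)$ and $I_\infty(\epsilon)=C(\epsilon)$. Also, $R_T\le I_T\le\min\{C,B_T\}$. Hence, uniformly in $T$,
$$I_T(\epsilon)=\frac{T}{4(T+1)}\,\epsilon^2\,(1+O(\epsilon))\qquad(\epsilon\to0).$$

**Remark 1.** The factor of two has a simple interpretation. One message confines the log-likelihood to a window of width $\epsilon$. Over many iterations, the window's position can be chosen along the way, so only the range of the log-likelihood is constrained. Brownian motion leaves a centered window of width $\epsilon$ in mean time $\epsilon^2/4$, whereas its range reaches $\epsilon$ in mean time $\epsilon^2/2$ [19]. Correlation is what lets the other players reveal which likelihood the window should follow.

Transmitting a shared parameter can be exactly what NE computation requires. Consider players $0,1,\dots,N$ with
$$f_0=(x_0-\delta(x))^2,\qquad f_i=(x_i-z_i)^2\quad(i\ge1),$$
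where $z_i\in[0,1]$ is private. The NE is $x_i^*=z_i$ and $x_0^*=\frac1N\sum_{i\ge1}z_i$.

**Corollary 2.** Let $z_1=\dots=z_N$ be uniform on $[0,1]$. If $R<C(\epsilon)$, some $\epsilon$-DP algorithms achieve $\|x-x^*\|_\infty\le e^{-NR}$ with probability tending to one. If $R>C(\epsilon)$, this probability tends to zero for all $\epsilon$-DP algorithms.

### B. In the High-Privacy Regime

With too few players for disclosure, the PML can still be much larger than the mutual information. The next theorem determines it, and is proved in Appendix I.

**Theorem 3.** Fix $T\in\{1,2,\dots,\infty\}$ and $\rho>0$. Let $\epsilon\to0$, $n:=N\epsilon^2\to\infty$ and $(\log K)/n\to\rho$. Put
$$\Lambda_T(\rho)=\rho-\big(\sqrt\rho-\sqrt{c_T}\big)_+^2.$$

1. For all priors and all $\epsilon$-DP algorithms with $T$ iterations, $\ell(W\to O)\le(\Lambda_T(\rho)+o(1))n$ with probability tending to one.
2. Under the common prior, some such algorithms satisfy $\ell(F_1\to O)/n\to\Lambda_T(\rho)$ in probability.

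For $\rho>c_T$ we have $\Lambda_T(\rho)=2\sqrt{\rho c_T}-c_T$. This value comes from the largest of many independent scores, as in the random energy model [20]. It exceeds $c_T$, which bounds $I(F;O)/n$ asymptotically. For $\rho\ge1/4$, every additional iteration strictly increases it.

## V. Numerical Illustration

The table evaluates the formulas above, in nats per player. Its last column is the bound obtained by adding the largest possible relative entropies between adjacent profiles.

| $\epsilon$ | $C_1$ | $R_2$ | $R_4$ | $C$ | $\epsilon\tanh(\epsilon/2)$ |
|---|---|---|---|---|---|
| 0.5 | 0.0311 | 0.0414 | 0.0497 | 0.0621 | 0.1225 |
| 1 | 0.1233 | 0.1632 | 0.1955 | 0.2433 | 0.4621 |
| 2 | 0.4745 | 0.6145 | 0.7329 | 0.9020 | 1.5232 |

For a 100-bit cost function and $\epsilon=0.5$, the first-order disclosure threshold is about 2230 players with one iteration and about 1120 with many. The worst observation approaches the PML ceiling at about 140 players.

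## VI. Conclusion and Discussion

We have determined how many correlated players an $\epsilon$-DP algorithm needs in order to disclose a cost function. Exceeding the one-step rate requires correlation, iteration, and a budget that is not a sum of per-iteration budgets. Two algorithms with the same DP parameter can therefore offer different protection on typical observations.

At fixed $\epsilon$, we have only bracketed $I_T(\epsilon)$ for $1<T<\infty$, and we have not found the full analogue of $\Lambda_T$. Our codebooks are random, and we make no claim about efficient decoding.

## Appendix

### A. Proof of Proposition 1

Let $\kappa=\epsilon/(1-e^{-\epsilon})$, and let $Z$ have mean $1$ and values in $[z,e^\epsilon z]$. The convex function $Z\log(Z/z)$ lies below its chord $\kappa(Z-z)$. Hence
$$\mathbb EZ\log Z\le\log z+\kappa(1-z)\le\psi(\kappa)=C_1(\epsilon).\tag{6}$$
Equality holds when $z=1/\kappa$ and $Z$ takes only the two endpoint values. Multiplying independent extremizers shows that $\sum_kC_1(\epsilon_k)\le C_1(\epsilon)$ whenever $\sum_k\epsilon_k\le\epsilon$.

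In case 3, apply (6) with $\epsilon_k$ to the ratio of the posteriors of $F$ after and before each message, and use the chain rule. Case 1 is a special case of case 3. In case 2, the posterior is a product by (2), and (6) applies to each factor.

Finally, (1) gives $\kappa=ae^\epsilon+b$ and $C=\kappa-1-a\epsilon$. Thus $C-C_1=\log(ae^\epsilon+b)-a\epsilon>0$ by strict concavity. $\square$

### B. Proof of Lemma 1

We have $dQ/dP_f=\prod_tY_t$ and $\mathbb E_t[-\log Y_t]=\mathbb E_t\psi(Y_t)=:h_t$. Summing (3) gives $D(P_f\|Q)\le NB$.

For the second bound, assume $\Delta_\alpha<\infty$ and put $\kappa=\alpha\theta e^{\theta\epsilon}$. For $y\in[e^{-\epsilon},e^\epsilon]$,
$$y^{-\theta}-1+\theta(y-1)\le\kappa\psi(y),\qquad (y^{-\theta}-1)^2\le\frac{2\eta^2}{B}\psi(y).\tag{7}$$
The first inequality follows by comparing second derivatives, since both sides and their first derivatives vanish at $1$. The second follows from $|y^{-\theta}-1|\le\theta e^{\theta\epsilon}|\log y|$ and $\log^2y\le2e^\epsilon\psi(y)$.

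Let $\lambda=\kappa/(1-2\eta)$ and $H(z)=1-\lambda(z+\eta z^2/B)$. On $[0,B]$, the function $H$ is decreasing, is $2\lambda$-Lipschitz, and takes values in $(0,1]$. For the speaker, write $X=\Psi'-\Psi$ and $G=H(\Psi')-H(\Psi)$. Since $\Psi\ge0$ and $\mathbb E_tX\ge h_t\ge0$,
$$\mathbb E_tG\le-\lambda h_t-\frac{\lambda\eta}B\mathbb E_tX^2.$$
By Young's inequality and (7),
$$\mathbb E_t[(Y_t^{-\theta}-1)G]\le2\lambda\,\mathbb E_t\big[|Y_t^{-\theta}-1|\,|X|\big]\le\frac{\lambda\eta}B\mathbb E_tX^2+2\lambda\eta h_t.$$
Also, (7) gives $H(\Psi)\,\mathbb E_t[Y_t^{-\theta}-1]\le\kappa h_t$. Adding the three bounds yields
$$\mathbb E_t[Y_t^{-\theta}H(\Psi')]-H(\Psi)\le(\kappa-\lambda+2\lambda\eta)h_t=0.$$
Thus the running product of the $Y_t^{-\theta}$, multiplied by $\prod_iH(\Psi_i)$, is a supermartingale starting at $1$. Therefore
$$e^{\theta D_\alpha(P_f\|Q)}=\mathbb E\prod_tY_t^{-\theta}\le H(B)^{-N}=e^{\theta N\Delta_\alpha}.\qquad\square$$

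### C. Proof of Lemma 2

**Step 1: Extreme likelihoods.** By DP, all $P_f$ have the same null sets. For player $i$, define
$$u=\max_{g\in E_i}\frac{L_i(g)}{L_i(f_i)},\qquad d=\min_{g\in E_i}\frac{L_i(g)}{L_i(f_i)}.$$
By (2), each ratio is the density of $P_{(g,f_{-i})}$ with respect to $P_f$ on the messages sent so far. It is therefore a $P_f$-martingale. DP also holds for every prefix of $O$. Hence, almost surely,
$$d\le1\le u\le e^\epsilon d,\qquad \mathbb E_tu'\ge u,\qquad \mathbb E_td'\le d.\tag{8}$$

When $i$ speaks, consider the following functions of the next message:
$$U(o)=\max_gL_i(g)\,m_t(o\mid g),\qquad V(o)=\min_gL_i(g)\,m_t(o\mid g).$$
They do not depend on $f$. Dividing them by $L_i(f_i)m_t(o\mid f_i)$ gives $u'$ and $d'$.

**Step 2: The certificate.** Take $q_t=aU/\!\int\! U+bV/\!\int\! V$. Then
$$Y_t=a\frac{u'}{\mathbb E_tu'}+b\frac{d'}{\mathbb E_td'},$$
which has mean $1$ and lies in $[e^{-\epsilon},e^\epsilon]$ by (8). Put $\Psi_i=a\psi(u)+b\psi(d)$. Since $\psi$ increases on $[1,\infty)$,
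$$\mathbb E_t\Big[-\log\frac{u'}{\mathbb E_tu'}\Big]=\mathbb E_t\psi(u')-\psi(\mathbb E_tu')\le\mathbb E_t\psi(u')-\psi(u).$$
The same holds for $d$, because $\psi$ decreases on $(0,1]$. Convexity of $-\log$ now gives (3).

**Step 3: Its size.** The function $x\mapsto\psi(e^x)$ is convex and vanishes at $0$. By (1) and (8),
$$\Psi_i\le\frac{\log u}\epsilon\,a\psi(e^\epsilon)+\frac{\log(1/d)}\epsilon\,b\psi(e^{-\epsilon})=\frac{\log(u/d)}{\epsilon}\,C(\epsilon)\le C(\epsilon).\qquad\square$$

### D. Proof of Lemma 3

**Step 1: Reduction to a variance.** Keep the notation of Appendix C, and take $q_t$ proportional to $U+V$. Put $z=u+d-2$ and $r=u-d$, so that $|z|\le r\le e^\epsilon-1$. Then
$$Y_t=\frac{2+z'}{2+\mathbb E_tz'},\qquad 1+e^{-\epsilon}\le2+z'\le1+e^\epsilon.$$
So $Y_t$ has mean $1$ and lies in $[e^{-\epsilon},e^\epsilon]$. The inequalities $\psi(x)\le(x-1)^2/(2\min\{1,x\})$ and $1+e^{-\epsilon}\ge2e^{-\epsilon/2}$ give
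$$\mathbb E_t\psi(Y_t)\le\tfrac18e^{2\epsilon}\operatorname{Var}_t(z').\tag{9}$$

**Step 2: One message.** Let $\nu=(e^\epsilon-1)/(T+1)$ and $y=(r-\nu)_+$. Define the drifts $p=\mathbb E_tr'-r$ and $q=\mathbb E_ty'-y$. By (8), $|\mathbb E_tz'-z|\le p$. The function $x^2-(x-p)_+^2$ is nondecreasing for $x\ge0$, and $(r-p)_+^2\ge2y(r-p)-y^2$. Hence
$$z^2-(\mathbb E_tz')^2\le r^2-(r-p)_+^2\le(r-y)^2+2yp.$$
If $y>0$, then $q\ge p$, because $y'\ge r'-\nu$. By Jensen's inequality and $q^2\ge2\nu q-\nu^2$,
$$2yp\le2yq\le\mathbb E_ty'^2-y^2-q^2\le\mathbb E_t(y'-\nu)^2-(y-\nu)^2+\nu^2.$$
With $\Phi=z^2+(y-\nu)^2$, we conclude that
$$\operatorname{Var}_t(z')\le\mathbb E_t\Phi'-\Phi+\nu^2+(r-y)^2.\tag{10}$$

**Step 3: The certificate.** At the player's first message, $z=r=y=0$, so the right side of (10) equals $\mathbb E_t\Phi'$. At later messages, $(r-y)^2\le\nu^2$. Set $\Psi_i=0$ initially, and after the player's $k$th message set
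$$\Psi_i=\tfrac18e^{2\epsilon}\big[\Phi+2(k-1)\nu^2\big].$$
Then (9) and (10) give (3). Since $|z|\le y+\nu$ and $y\le T\nu$, the bracket is at most $2y^2+2T\nu^2\le2T(T+1)\nu^2$. Thus $0\le\Psi_i\le B_T(\epsilon)$. $\square$

### E. Proof of Theorem 1

Let $Q$ be the certificate. By Lemma 1, $I(F;O)\le\max_fD(P_f\|Q)\le NB$.

Let $p_w$ and $p$ be the densities of $P_{O|W=w}$ and $P_O$ with respect to $Q$. Each $P_{O|W=w}$ is a mixture of the $P_f$, so convexity gives $\mathbb E_Qp_w^\alpha\le e^{\theta N\Delta_\alpha}$. Let $\lambda$ be the threshold in (5). We have $\mathbb P[p<e^{-\gamma}]\le e^{-\gamma}$. Since $e^\ell=\max_wp_w/p$,
$$\mathbb P[\ell>\lambda,\ p\ge e^{-\gamma}]\le e^{-\alpha\lambda}\,\mathbb E_Q\Big[p^{-\theta}\sum_wp_w^\alpha;\ p\ge e^{-\gamma}\Big]\le Ke^{-\alpha\lambda+\theta\gamma+\theta N\Delta_\alpha}=e^{-\gamma}.$$
Adding the two bounds proves (5). $\square$

### F. Proof of Lemma 4

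**Step 1: Privacy.** Fix a player and an arbitrary observation sequence. Let $J_0=[-s,0]$ and $J_k=[S^{k-1}+\xi^-,\,S^{k-1}+\xi^+]$, an interval of length $(k+1)s$.

We claim that $J_{k-1}\subset J_k$, and that $S^k$ is the upper endpoint of $J_k$ if $S^k\ge0$ and the lower endpoint otherwise. The endpoint property holds at $k=0$. Given it at $k-1$, the choice of $\xi^\pm$ makes $J_k$ the extension of $J_{k-1}$ by $s$ beyond $S^{k-1}$. Then $J_k\supset J_1=[-s,s]$, so its endpoints have opposite signs, and $S^k$ is one of them. This proves the claim.

A label active in iteration $k$ has log-likelihood $S^{k-1}$ before it, and moves to an endpoint of $J_k$. All other log-likelihoods stay fixed. So they all end in $J_T$, which has length $\epsilon$. By (2), the algorithm is $\epsilon$-DP.

**Step 2: The guided run.** The increments are $\log g_i^k(\zeta_i^k)$, so the $S_i$ are i.i.d. Markov chains. Let $z=e^s$. In iteration $k$, the chain $S_i/s$ moves as follows, with each weight divided by $z^{k+1}-1$:

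- from $j\ge0$, to $j+1$ with weight $z^{k+1}-z$, or to $j-k$ with weight $z-1$;
- from $j<0$, to $j+k$ with weight $z^{k+1}-z^k$, or to $j-1$ with weight $z^k-1$.

We claim that $\mathbb P(S_i^k=js)$ is proportional to $|z^j-1|$ on $|j|\le k$. This is immediate for $k=1$. For $k\ge2$, it follows by induction from the identities
$$(z^{j-1}-1)(z^{k+1}-z)+(1-z^{j-k})(z^{k+1}-z^k)=(z^j-1)(z^k-z),$$
$$(1-z^{j+1})(z^k-1)+(z^{j+k}-1)(z-1)=(1-z^j)(z^k-z),$$
used for $1\le j\le k$ and $-k\le j\le-1$, respectively. Taking the mean at $k=T$ gives $R_T$.

**Step 3: Estimates.** On $[0,\epsilon]$, we have $\cosh x-1\ge x^2/2$ and $\sinh x\le x\sinh(\epsilon)/\epsilon$. Together with $\sum j^3=(\sum j)^2$, these give the lower bound on $R_T$. Convergence of Riemann sums gives
$$R_T\to\frac{\int_0^\epsilon x(\cosh x-1)\,dx}{\cosh\epsilon-1}=\frac{(\cosh\epsilon-1)^2-(\sinh\epsilon-\epsilon)^2}{2(\cosh\epsilon-1)}=C(\epsilon).\qquad\square$$

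### G. Proof of Theorem 2

(1) Take $B=C(\epsilon)$. By (4), some $\alpha>1$ has $\Delta_\alpha<R$. Apply (5) with $\gamma=cN$, where $c=\frac{\alpha-1}{2\alpha}(R-\Delta_\alpha)$.

(2) Draw the codebook entries independently and uniformly. The guided run has two properties:

- (a) The score $\sigma_k(w_k)$ is a sum of $N$ i.i.d. bounded variables with some mean $\mu_k>0$.
- (b) For $j\ne w_k$, we have $\mathbb Ee^{\sigma_k(j)}=1$.

In (a), $\mu_k=\mathbb E[S_i^k-S_i^{k-1}]$ is an average of positive relative entropies, and $\mu:=\sum_k\mu_k=R_T$. Property (b) holds because the $j$th codeword is independent of the messages and of the $g_i^k$.

Suppose $R<\mu$. Take $K_k=\lceil e^{NR\mu_k/\mu}\rceil$, which provides enough labels, and choose $r_k\in(R\mu_k/\mu,\mu_k)$. The actual and guided runs agree until the first wrong decision. The probability of a wrong decision is therefore at most
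$$\sum_{k=1}^T\Big(\mathbb P[\sigma_k(w_k)\le Nr_k]+K_ke^{-Nr_k}\Big),$$
computed in the guided run. This tends to zero, and some deterministic codebook does at least as well as the average.

(3) **Step 1: The algorithm.** Fix $\omega\in(0,\epsilon/2)$ and put $\beta=1-e^{-\omega}$. Modify Algorithm 1 as follows.

- Codebook entries are independent uniform signs.
- An active player sends $o_i^k=\omega v_i^k(w_k)+\zeta_i^k$ with $\zeta_i^k\sim\mathrm{Lap}(0,1)$. Other players send $\zeta_i^k$.
- The increment of $S_i$ is $|o_i^k|-|o_i^k-\omega v_i^k(\hat w_k)|$.
- Player $i$ *retires* after the first iteration $\tau_i$ at which the range of $S_i^0,S_i^1,\dots$ exceeds $\epsilon-2\omega$. Thereafter it sends pure noise, and $S_i$ is frozen.
- The score is $\sigma_k(j)=\sum_{i:\tau_i\ge k}\log\big(1+\beta v_i^k(j)\operatorname{sign}o_i^k\big)$.

Relative to pure noise, each label's final log-likelihood is within $\omega$ of a value $S_i^k$ with $k<\tau_i$. Those values span at most $\epsilon-2\omega$, so the algorithm is $\epsilon$-DP.

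**Step 2: Its rate.** Consider the guided run before retirement. The sign of a message equals the codebook entry with probability $(1+\beta)/2$. Properties (a) and (b) hold, and Pinsker's inequality gives $\mu_k\ge\frac12\beta^2\,\mathbb P(\tau\ge k)$.

The increments $X_k$ of $S$ are i.i.d., with $\mathbb Ee^{-X_k}=1$ and $0<\mathbb EX_k=\psi(e^{-\omega})\le\omega^2/2$. In particular, the walk continued indefinitely has $\tau<\infty$ almost surely. By Wald's identity,
$$\mu\ge\tfrac12\beta^2\,\mathbb E\min\{\tau,T\}\ge(\beta/\omega)^2\,\mathbb ES^T.$$

**Step 3: The final position.** Let $M^k$ and $m^k$ be the running maximum and minimum of $S$. Put $u^k=e^{M^k-S^k}$ and $d^k=e^{m^k-S^k}$. For $k\le\tau$, the inequality $1-e^{-x}\le x$ gives
$$u^k-u^{k-1}e^{-X_k}\le M^k-M^{k-1},\qquad d^k-d^{k-1}e^{-X_k}\le m^k-m^{k-1}.$$
Summing expectations yields $\mathbb Eu^T-1\le\mathbb EM^T$ and $\mathbb Ed^T-1\le\mathbb Em^T$. Equivalently, both $\mathbb E\psi(u^T)$ and $\mathbb E\psi(d^T)$ are at most $\mathbb ES^T$.

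At time $\tau$, the walk is at one end of a range longer than $\epsilon-2\omega$. Hence
$$\mathbb ES^T\ge\mathbb E\big[a\psi(u^T)+b\psi(d^T)\big]\ge\mathbb P(\tau\le T)\min\big\{a\psi(e^{\epsilon-2\omega}),\,b\psi(e^{2\omega-\epsilon})\big\}.$$
By (1), choosing $\omega$ small and then $T$ large gives $\mu>R$. The decoding argument of part (2) completes the proof. $\square$

### H. Proofs of Corollaries 1 and 2

For Corollary 1, the upper bounds are Theorem 1 and Proposition 1. The lower bounds $R_T$ and $C$ follow from Theorem 2 and Fano's inequality. For $I_1\ge C_1$, run one iteration with $(\xi^+,\xi^-)=(\epsilon-\log\kappa,-\log\kappa)$, where $\kappa$ is as in Appendix A. This is $\epsilon$-DP, and the decoding argument applies with $\mu_1=C_1$ by the equality case of (6).

For Corollary 2 with $R<C$, split $[0,1]$ into $\lfloor e^{NR}\rfloor$ equal cells. The players disclose the common cell by Theorem 2, and player $0$ outputs its midpoint.

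For $R>C$, take $K=\lfloor e^{NR}/3\rfloor$ and condition on $z_1$ modulo $1/K$. Then $z_1$ is uniform on $K$ points spaced at least $3e^{-NR}$ apart, so an accurate output $x_0$ identifies it. That output is a function of $O$, so it succeeds with probability at most $\mathbb Ee^\ell/K$. This tends to zero uniformly in the conditioning, by Theorem 2(1) with $N+1$ players and a rate in $(C,R)$. $\square$

### I. Proof of Theorem 3

(1) If $\rho\le c_T$, use $\mathbb Ee^\ell\le K$ and Markov's inequality. Otherwise, take $B=B_T(\epsilon)$, or $B=C(\epsilon)$ if $T=\infty$, so that $NB\sim c_Tn$. Apply (5) with $\alpha=\sqrt{\rho/c_T}$ and $\gamma=\sqrt n$. By (4), the threshold divided by $n$ tends to $\rho/\alpha+(\alpha-1)c_T=\Lambda_T(\rho)$.

(2) It suffices to treat finite $T$, since $T=\infty$ follows by letting $T$ grow slowly. Run Algorithm 1 with a random codebook and
$$K_k=\lfloor K^{\pi_k}\rfloor,\qquad \pi_k=\frac{2k}{T(T+1)}.$$
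Every label is used, and only an $o(1)$ fraction of cost functions is unlabeled. We prove the lower bound with probability tending to one over both the codebook and the run. Deterministic codebooks then exist by averaging.

**Step 1: The scores.** Condition on $W$ and on all messages and codewords before iteration $k$. Call $j\in[K_k]$ *idle* unless the players are active and $j=w_k$. The idle scores are i.i.d., each distributed as $\sigma=\sum_i\log g_i^k(Z_i)$ with independent uniform $Z_i$.

Each $g_i^k(Z_i)$ is $1+O(\epsilon)$, has mean $1$, and has variance
$$(e^{\xi^+}-1)(1-e^{\xi^-})=ks^2(1+O(\epsilon))=2\pi_kc_T\epsilon^2(1+O(\epsilon)).$$
Put $n_k=\pi_kc_Tn$. For every fixed real $\beta$, uniformly in the conditioning,
$$\log\mathbb Ee^{\beta\sigma}=n_k\big(\beta(\beta-1)+o(1)\big).\tag{11}$$
By (11) and Chernoff's bound, $\sigma/n_k\to2\beta-1$ in probability under the law tilted by $e^{\beta\sigma}$. A non-idle score has this tilted law with $\beta=1$, so it equals $n_k(1+o(1))$ with probability tending to one. Also, $\log K_k=n_k(\rho/c_T+o(1))$.

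**Step 2: The case $\rho<c_T$.** Since $\mathbb Ee^\sigma=1$, with probability tending to one all idle scores are at most $n_k(\rho/c_T+o(1))$. So every block is decoded correctly, $W$ is disclosed, and $\ell/n\to\rho$.

**Step 3: The case $\rho\ge c_T$.** Fix $0<\beta<\sqrt{\rho/c_T}$. Undoing the tilt shows that an idle score exceeds $n_k(2\beta-1-o(1))$ with probability at least $e^{-n_k(\beta^2+o(1))}$. There are at least $K_k-1$ independent idle scores, so one of them does so with probability tending to one. Let $\beta\uparrow\sqrt{\rho/c_T}$ and sum over $k$. The Lebesgue density of the observations then satisfies
$$\log p(O\mid W=\hat w)=\sum_k\sigma_k(\hat w_k)\ge n\big(2\sqrt{\rho c_T}-c_T-o(1)\big).$$

It remains to bound the marginal density $p(O)$. Given the codebook, the earlier messages, and that the players are active, $w_k$ is uniform. The conditional density of iteration $k$ is therefore a convex combination of $1$ and $A_k=K_k^{-1}\sum_je^{\sigma_k(j)}$. The idle terms of $A_k$ have total mean at most $1$. The non-idle term, if present, is $e^{n_k(1-\rho/c_T+o(1))}\le e^{o(n)}$. Thus, with probability tending to one,
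$$p(O)\le\prod_k\max\{1,A_k\}\le e^{o(n)}.$$
Since $\ell(F_1\to O)\ge\log p(O\mid W=\hat w)-\log p(O)$, the claim follows from part (1). $\square$
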